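# Learning Nash Equilibrium with Game-Independent Behavior Rules: Possibility in Finite Dimension, Impossibility in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study players who best respond to a weighted average of past actions. The weights are common to all players and depend neither on the game nor on the play. We show that one random schedule of weights works for every game with finitely many players, compact convex finite-dimensional action sets, and continuous payoffs that are quasi-concave in one's own action. For each such game, Borel tie-breaking rule and initial profile, the forecasts almost surely approach the set of Nash equilibria along a set of periods of density one. A deterministic schedule does the same for all games with Hölder continuous best responses. The same schedules find fixed points of continuous and Hölder continuous maps, respectively.

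With one-period memory and given bounds on dimension, diameter and the modulus of continuity of best responses, there is a finite list of finite-depth behavior rules, most of which prescribe an approximate equilibrium in any given game. We also prove that no schedule can eliminate the exceptional periods, and that the results fail for infinite-dimensional action sets. The proofs of the positive results are nonconstructive and give no rate of convergence.

JEL classification numbers: C62, C73, D83.
Key words: learning, behavior rule, fictitious play, mean value iteration, fixed point.

## 1 Introduction

We ask how much can be learned by players whose way of forecasting is settled before the game is known. Fujiwara-Greve and Nielsen [7] describe such players by *behavior rules*: one repeats an observed action, or best responds to a mixture of simpler rules attributed to the opponent. They show that a diversity of simple rules leads to minimal sets closed under best responses to pure actions. They also show that any bound on memory and reasoning is defeated by some finite game, whose only Nash equilibrium is missed from some initial states. This leaves a basic question. Can averaging and best responding, in proportions fixed in advance, find an equilibrium without help from the structure of the game?

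Consider a vendor who supplies a forecasting program to the firms of an industry. The program reports a weighted average of past outputs, and each firm optimizes against the report. The vendor knows nothing about demand, costs or the number of firms. The program cannot compare two numbers or notice that its last forecast was wrong. It can only follow a calendar of weights. It may seem that every calendar must fail in some industry.

Our main result (Proposition 3) says otherwise. One randomly drawn calendar brings the forecasts to the Nash equilibria, in all but a vanishing fraction of periods, with probability one in each finite-dimensional quasi-concave game. No potential, monotonicity, contraction, smoothness or genericity is assumed. If best responses are unique, the actions approach the equilibria as well. If they are Hölder continuous, the calendar need not be random. Proposition 1 is the counterpart for one-period memory and a finite set of behavior rules.

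There are two limits. The exceptional periods are unavoidable, and the results fail when actions are points of the Hilbert cube (Propositions 2 and 4). We also stress what is not claimed. The players must share the weights, convergence is to the set of equilibria, and we do not suggest that people use the weights whose existence we prove.

We now relate the results to earlier work. The process has the form of Mann's [13] mean value iteration, although our random schedule is not required to forget early periods. Mann's convergence theorem for general continuous maps concerns an interval. The higher-dimensional theorems we know for prescribed weights restrict the map, for example to Lipschitz pseudocontractions (Ishikawa [10]). In games, equal weights give fictitious play, which can cycle (Shapley [14]). Cloud, Wang and Kerr [4] add one step of anticipation and prove convergence in zero-sum games. Hurkens [9] treats general finite games and obtains minimal curb sets.

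General convergence to Nash equilibrium has been obtained from procedures that process the data nonlinearly. Jordan [11] uses Bayesian updating, and Hart and Mas-Colell [8] use testing and random search. The closest result is that of Foster and Hart [6], who build on the weak calibration of Kakade and Foster. Their players are near equilibrium in most periods, also with continuous actions, and their procedure has finite memory. Their forecasts come from a fixed point computation on the history, and their players use continuous approximate best responses. Here responses are exact and forecasts are linear in the history, with coefficients drawn before play begins.

Several ideas in the proofs are borrowed. Passing to a minimal invariant convex set is the method of Kirk [12]. Following the fixed points of a homotopy is standard (Eaves [5]). Lemma 1 imitates the feedback amplifier of Black [3]. The infinite-dimensional example is a non-endogenous tree recursion in the sense of Aldous and Bandyopadhyay [1], and is close in spirit to Simon and Tomkowicz [15].

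Section 2 gives examples. Section 3 treats one-period memory and Section 4 treats long memory. The proofs of the possibility results are in the Appendix.

## 2 Motivating Examples

For a continuous self-map $f$ of a compact convex set $K$, the *tracking game* $G(f)$ has two players with action set $K$ and payoffs $-|a_i-f(a_j)|^2$. From a symmetric profile, common forecasts keep play symmetric. We then record only one player's action. A symmetric profile is an equilibrium exactly when that action is a fixed point of $f$.

**Example 1: Mixing levels of reasoning.**

Let $f$ rotate the unit disc by a right angle. After observing $x\neq0$, a player who iterates best responses $k$ times chooses $f^k(x)$, which is no closer to the equilibrium $0$. A player who gives equal weight to $x,f(x),f^2(x),f^3(x)$ finds it at once. This mixture, however, is tailored to the game.

**Example 2: One rule is not enough.**

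Let $f(x)=x^2$ on $[0,1]$. Any forecast made from $x$ by averaging and applying $f$ is continuous in $x$ and fixes $0$ and $1$. It therefore equals $1/2$ for some $x$, and then misses the resulting action by $1/4$. On the other hand, if $m$ is large, then for every $x$ most of the forecasts $f(x),\dots,f^m(x)$ are nearly correct. A diversity of rules achieves what no single rule can.

**Example 3: A repelling equilibrium.**

On the complex plane put $\varphi(0)=0$ and
$$\varphi(x)=x+\min\{|x|,1/4\}\,e^{i\alpha(|x|)}x/|x|,$$
where $\alpha$ is $0$ up to $1/4$, is $\pi$ from $1/2$ on, and is linear in between. This Lipschitz map sends the disc of radius $5/4$ into the unit disc. Its only fixed point is $0$, and $\varphi(x)=2x$ for $|x|\le1/4$.

Starting near $0$, averaging and best responding inside this small disc never bring a forecast closer to $0$. A successful rule must use distant best responses to correct local errors. We shall show that, in such cases, distant best responses can imitate subtraction. Feedback then makes the subtraction exact for all nearby games at once, and a version of Newton's method becomes available.

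## 3 Possibility and Impossibility with One-Period Memory

### 3.1 Model

A *stage game* $G$ has finitely many players. Each action set $A_i$ is a nonempty compact convex subset of a Euclidean space. Each payoff $u_i$ is continuous on $A=\prod_iA_i$ and quasi-concave in $a_i$. Let $NE(G)\subset A$ be the set of Nash equilibria. Mixed extensions of finite games are included.

Given a forecast $v\in A$, player $i$ chooses a best response $f_i(v_{-i})$, where $f_i$ is a Borel function. We call $f=(f_i)_i:A\to A$ the *best response map*. It is continuous if best responses are unique.

**Def.** A *formula* is an expression built from finitely many variables by finitely many operations of two kinds: taking a convex combination with fixed coefficients, and applying the symbol $f$. Its value is written $\tau(f;x_1,\dots,x_n)$.

A formula contains no information about the game. It commutes with affine changes of variables: if $\pi$ is affine and $\pi\circ f=g\circ\pi$, then
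$$\pi\,\tau(f;x_1,\dots,x_n)=\tau(g;\pi x_1,\dots,\pi x_n).\tag{1}$$

A one-variable formula defines a *behavior rule*: after observing $a(t-1)$, forecast $v=\tau(f;a(t-1))$ and play $f_i(v_{-i})$. In two-person finite games, these are mixed rules of the kind called M$n$ in [7]. As there, forward-looking rules use the opponents' best responses. This knowledge will not be needed in Section 4.

### 3.2 A finite set of rules for a whole class of games

A *modulus* is a continuous increasing function $\psi$ with $\psi(0)=0$.

**Proposition 1** *Fix a dimension $d$, numbers $L,\epsilon>0$ and a modulus $\psi$. There is a finite list $\tau_1,\dots,\tau_m$ of one-variable formulas with the following property. Let $A\subset\mathbb R^d$ be compact and convex with diameter at most $L$, let $f:A\to A$ satisfy $|f(x)-f(y)|\le\psi(|x-y|)$, and let $a\in A$. Then at least $(1-\epsilon)m$ of the forecasts $v_k=\tau_k(f;a)$ satisfy $|f(v_k)-v_k|<\epsilon$.*

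Proof: See Appendix.

Suppose that in each period one rule is publicly drawn from the list. Whatever the history, with probability at least $1-\epsilon$ everyone best responds to a forecast within $\epsilon$ of the actual play. Example 2 shows that a list is needed in general. It can be dispensed with when equilibria are unique.

**Remark 1** *Consider a family of maps as in Proposition 1 that is compact in the Hausdorff distance between graphs, and in which every map has a unique fixed point. For each $\eta>0$, one behavior rule prescribes a profile within $\eta$ of the fixed point, for every map in the family and every observation.*

Proof: By compactness, for each $\delta>0$ there is $\epsilon\in(0,\delta)$ such that $|f(v)-v|<\epsilon$ puts $v$ within $\delta$ of the fixed point. The average of the corresponding list is a formula whose value is within $\delta(1+L)$ of the fixed point. The best response to it is within $\psi(\delta(1+L))$. ■

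### 3.3 Nonconvergence in infinite dimension

Let $W$ be the set of finite binary words, with empty word $\emptyset$, and give $K=[-1,1]^W$ the product topology. Define tracking games on $K$ using $|x|^2=\sum_w\gamma_wx_w^2$, with positive summable $\gamma_w$. Payoffs are continuous and strictly concave in one's own action.

Attach to each word *labels* $\sigma_w\in\{-1,1\}$ and $\xi_w\in[-1/2,1/2]$. Put
$$f(x)_w=\sigma_w\,\mathrm{clip}\big(512(x_{w0}x_{w1}+\xi_w)\big),\tag{2}$$
where clip is the projection onto $[-1,1]$. These maps form a compact equicontinuous family.

**Proposition 2** *Draw all labels independently and uniformly. For every one-variable formula $\tau$, the forecast $x=\tau(f;0)$ satisfies $|f(x)_\emptyset-x_\emptyset|\ge1/8$ with probability greater than $1/384$. Hence, for every finite list of rules, there is a game in the family in which more than $1/384$ of the rules make such an error after observing $0$.*

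Proof: By induction on the formula, $x_w$ is a function of finitely many labels of words beginning with $w$, and it is the same function for every $w$. Thus $q=P(|f(x)_w-x_w|\ge1/8)$ does not depend on $w$. Since $\xi_w$ is independent of $x_{w0}x_{w1}$, we have $P(|f(x)_w|<1)\le1/256$.

Let $s_w\in\{-1,1\}$ be the sign of $x_w$, with sign $1$ at zero. Suppose that the errors at $\emptyset,0,1$ are below $1/8$ and that $|f(x)_0|=|f(x)_1|=1$. Then $|x_0x_1|>3/4$, so $s_\emptyset=\sigma_\emptyset s_0s_1$. If $q\le1/384$, this equality fails with probability at most $3q+1/128\le1/64$, and so
$$\|s_\emptyset-\sigma_\emptyset s_0s_1\|_2\le1/4.$$

Let $b_n$ be the $L^2$ norm of the conditional expectation of $s_\emptyset$ given the labels of words shorter than $n$. By independence, the corresponding norm for $\sigma_\emptyset s_0s_1$ is $0$ if $n=0$ and $b_{n-1}^2$ otherwise. Therefore $b_0\le1/4$ and $b_n\le b_{n-1}^2+1/4$, which gives $b_n\le1/2$ for all $n$. But $b_n=1$ for large $n$, a contradiction. The last claim follows by averaging over the list. ■

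## 4 Longer Memory Model

With a long memory, the players can let their opponents carry out the steps of reasoning. A *schedule* is an array $w_{ts}\ge0$, $0\le s<t$, with $\sum_sw_{ts}=1$. From an initial profile $a(0)$ it generates
$$v(t)=\sum_{s<t}w_{ts}\,a(s),\qquad a(t)=f(v(t)).\tag{3}$$
Each player now needs only his or her own payoff function. A *random schedule* is drawn once, before play.

**Def.** The forecasts *converge in density* to $X$ if $\frac1T\sum_{t=1}^T\mathrm{dist}(v(t),X)\to0$. Since distances are bounded, this means that they tend to zero along a set of periods of density one.

**Proposition 3**

*(a) There is a random schedule such that, for every stage game $G$ of Section 3.1, every best response map and every $a(0)$, the forecasts almost surely converge in density to $NE(G)$.*

*(b) There is a deterministic schedule under which the forecasts converge in density to $NE(G)$ for every such game with a Hölder continuous best response map and every $a(0)$. It gives each period positive weight only finitely often.*

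*The same statements hold for every continuous, respectively Hölder continuous, self-map $f$ of a compact convex subset of a Euclidean space, with its fixed point set in place of $NE(G)$. In particular, for continuous $f$, $a(t)-v(t)\to0$ along a set of periods of density one.*

Proof: See Appendix.

Neither schedule depends on the number of players or the dimension, and the second does not depend on the Hölder exponent. The null set in (a) may depend on the game, the tie-breaking and the initial profile. We do not know whether one deterministic schedule works for all continuous maps.

**Proposition 4** *Fix any random schedule and let $a(0)=0$.*

*(a) There is a tracking game on the unit disc, with Hölder continuous best responses, in which almost surely $\mathrm{dist}(v(t),NE(G))$ does not tend to zero.*

*(b) There is a game of Section 3.3 in which, with positive probability, the forecasts do not converge in density to $NE(G)$.*

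Proof: As in Section 2, we record one player's action. If forecasts approach $NE(G)$ along some periods, then $f(v(t))-v(t)\to0$ along those periods.

(a) Take $\varphi$ from Example 3. Apply a fine Cantor staircase to each coordinate to obtain a Hölder continuous map $S$ that takes countably many values outside a null set $Z$. Choose it so that $|Sx-x|\le1/100$ and $|\varphi(Sx)-\varphi(x)|\le1/100$ on the disc. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $1$ for $|x|\le1/8$ and to $0$ for $|x|\ge1/5$. For $\theta$ in the disc $|\theta|\le1/100$, define
$$f_\theta(x)=\chi(Sx)(2x-\theta)+(1-\chi(Sx))\varphi(Sx).$$
This self-map of the unit disc is within $1/100$ of $\varphi$ and equals $2x-\theta$ for $|x|\le1/10$. Its only fixed point is $\theta$.

Fix a realization of the schedule. For each $T$, almost all parameters can be divided into countably many pieces, on each of which every action up to period $T$ has the form $b-\beta\theta$ with a constant vector $b$ and a constant $\beta\ge0$. This follows by induction. On a piece, the next forecast has the same form. If its $\beta$ is zero, it is constant. Otherwise it avoids $Z$ for almost every $\theta$, and we subdivide according to the value of $S$.

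If $v(t)\to\theta$, then $|v(t)|\le1/10$ after some period $T$. For all such $\theta$ in one piece of the $T$-th division, $v(t)=b_t-\beta_t\theta$ for all $t$, with common coefficients and $\beta_t\ge0$. Two such parameters satisfy $(1+\beta_t)(\theta-\theta')\to0$, so they are equal. Convergence therefore occurs only for a null set of $\theta$. Fubini's theorem gives the required game.

(b) Each $v(t)$ is a formula in $a(0)$. Draw the labels independently of the schedule. By Proposition 2 and the reverse Fatou lemma, the periods with an error of at least $1/8$ in coordinate $\emptyset$ have expected upper density at least $1/384$. Some choice of labels attains this bound. ■

## APPENDIX

We first find exact fixed points for all maps near a given one (Lemmas 1 and 2). We then pass to compact families (Lemma 3) and remove smoothness (Lemma 4).

A *body* is a compact convex subset of $\mathbb R^r$, $r\ge1$, with nonempty interior. A map $g$ on a body $B$ is $C^1$ if there is a continuous matrix function $Dg$ on $B$ with
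$$g(y)-g(x)=\int_0^1Dg(x+s(y-x))(y-x)\,ds.$$
A fixed point $p$ is *regular* if $I-Dg(p)$ is invertible. A set of matrices is *irreducible* if $\{0\}$ and $\mathbb R^r$ are its only common invariant subspaces. A closed convex cone is *proper* if it has nonempty interior and contains no line. We use three standard facts.

**(F1)** (Perron-Frobenius; [2], Chapter 1.) If a linear map preserves a proper cone, its spectral radius is an eigenvalue, with an eigenvector in the cone and a left eigenvector in the dual cone.

**(F2)** (Wedderburn and Frobenius.) An irreducible algebra of real $r\times r$ matrices containing $I$ has no nontrivial two-sided ideal. It is either the algebra of all real $r\times r$ matrices, or isomorphic to a full matrix algebra over the complex numbers or the quaternions. In the last two cases, the elements with no real eigenvalue are dense, as one sees by triangularizing and perturbing the diagonal.

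**(F3)** (Minimax.) Let $\mathcal E$ be a set of continuous functions on a compact metric space. Suppose that for each Borel probability $\mu$ some $e\in\mathcal E$ has $\int e\,d\mu<\epsilon$. Then the average of some finite list from $\mathcal E$, with repetitions allowed, is everywhere below $\epsilon$. Otherwise a probability would separate the convex hull of $\mathcal E$ from the open convex set of functions below $\epsilon$.

**Lemma 1** *Let $C$ be a closed convex subset of a normed space, with $0\in C$, and let $R>0$. Suppose that for every $x\in C$ with $\|x\|\le R$, the set $C$ contains points within $\|x\|/2$ of $8x$ and of $-8x$. Then $C$ contains every element of its linear span with norm at most $R/4$.*

Proof: Say that a number $\kappa>0$ is *available* if, for each $x\in C$ with $\kappa\|x\|\le R$, some $y\in C$ satisfies $\|y+\kappa x\|\le\kappa\|x\|/9$.

Step 1: Every $\kappa>0$ is available.

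For $\kappa\le8$, apply the hypothesis to $\kappa x/8\in C$. Suppose that all numbers up to $\Gamma\ge8$ are available. If $0<h\le8\Gamma$, $x\in C$ and $h\|x\|\le4R$, first use the availability of $h/8$. The resulting point has norm at most $R$, so we can apply the hypothesis to it with the factor $+8$. We obtain $y\in C$ with
$$\|y+hx\|\le h\|x\|/3.\tag{4}$$

Now let $\kappa\le2\Gamma$ and $\kappa\|x\|\le R$. Take $y$ from (4) with $h=2\kappa$, and put $e=y+hx$. By convexity, $e/(h+1)\in C$. Applying (4) to this point, with $h+1$ in place of $h$, gives $y'\in C$ with $\|y'+e\|\le\|e\|/3$. Then
$$\Big\|\frac{y+y'}2+\kappa x\Big\|=\frac{\|e+y'\|}2\le\frac{\kappa\|x\|}9.$$
Thus all numbers up to $2\Gamma$ are available. //

Step 2: If $x\in C$, $\kappa>0$ and $\kappa\|x\|\le R/4$, then $-\kappa x\in C$.

Suppose that $y\in C$ and that $e=y+\kappa x$ satisfies $0<\|e\|\le R/4$. Then $\|y\|\le R/2$. Step 1, applied to $e/(\kappa+1)\in C$, gives $y'\in C$ within $R/9$ of $-Re/\|e\|$. With $s=\|e\|/R$,
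$$\|(1-s)y+sy'+\kappa x\|\le\|e+sy'\|+s\|y\|\le\tfrac{11}{18}\|e\|.$$
Start from $y=0$, iterate, and use the closedness of $C$. //

By Step 2, the convex cone generated by $C$ is symmetric, so it is the span of $C$. Every element of the span is therefore of the form $-\kappa x$, and Step 2 gives the claim. ■

A *system* is $\omega=(B_\omega,g_\omega,c_1(\omega),c_2(\omega),\dots)$, where $g_\omega$ is a $C^1$ self-map of a body $B_\omega\subset\mathbb R^r$ and $c_l(\omega)\in B_\omega$. Systems converge if the graphs of $(g_\omega,Dg_\omega)$ converge in the Hausdorff distance and each $c_l$ converges. This topology is separable and metrizable.

For a small neighborhood $U$ of a system, the bodies are uniformly bounded and the maps are uniformly Lipschitz. Let $C_U$ be the closure, in the supremum norm on $U$, of the functions
$$\omega\mapsto\tau(g_\omega;c_1(\omega),\dots,c_n(\omega)),$$
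where $\tau$ ranges over all formulas. It is convex and closed under pointwise application of $g_\omega$.

**Lemma 2** *Let $\omega_0=(B,g,c_1,c_2,\dots)$ be a system in which the $c_l$ are dense in $B$, all fixed points are regular, and $\{Dg(x):x\in B\}$ is irreducible. Then there are a neighborhood $U$ of $\omega_0$ and $x\in C_U$ with $g_\omega(x(\omega))=x(\omega)$ for all $\omega\in U$.*

Proof:

Step 1: The lemma holds if $Dg(p)$ has spectral radius at most $1$ at some fixed point $p$.

By regularity, $(I+Dg(p))/2$ has spectral radius below $1$. In a suitable norm, there are $\theta<1$ and $\rho>0$ such that $h_\omega=(\mathrm{id}+g_\omega)/2$ is $\theta$-Lipschitz on the part of $B_\omega$ within $\rho$ of $p$, for all $\omega$ near $\omega_0$. Choose $l$ and $U$ so that $\|c_l-p\|<\rho/2$ and $\|h(c_l)-c_l\|<(1-\theta)\rho/2$. The iterates $h^n(c_l)$ converge uniformly to the required function. //

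From now on, suppose that the spectral radius exceeds $1$ at every fixed point. Fix $z\in\mathrm{int}\,B$ and put $g_t=(1-t)g+tz$. For $t\in(0,1)$ the fixed points of $g_t$ are interior. For small $t$, compactness shows that they are regular and have spectral radius above $1$.

An *operation* is a self-map of $B$ obtained from a formula in $g$ by fixing all but one variable at points of $B$. Let
$$\mathcal D=\{DP(z):P\text{ is an operation and }P(z)=z\}.$$
This set is convex, is closed under products, and contains $0$ and $I$.

Step 2: $\mathcal D$ is irreducible and unbounded.

For interior points $x,y$ and small $s>0$, the map $u\mapsto y+s(u-x)$ is an operation, since it averages $u$ with $(y-sx)/(1-s)\in B$. Compose an operation $P$ with two such maps. If $x$ and $P(x)$ are interior, we find that $\mathcal D$ contains a positive multiple of $DP(x)$, with a factor depending only on $x$ and $P(x)$.

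Taking $P=g_{1/2}$ shows that $\mathcal D$ contains a positive multiple of $Dg(x)$ for every interior $x$. Hence it is irreducible. Taking for $P$ the iterates of $g_t$, at a fixed point of $g_t$ with $t$ small, shows that it is unbounded. //

Step 3: $\mathcal D$ preserves no proper cone.

Suppose that it preserves a proper cone $Q$. Then so does every $Dg(x)$. Fix a small $t>0$. Among the finitely many fixed points of $g_t$, take $p$ maximal in the order defined by $Q$. The convex set $B'=B\cap(p+Q)$ is invariant under $g_t$ and contains no other fixed point.

Choose $y\in B'$ with $y-p\in\mathrm{int}\,Q$. By Brouwer's theorem, $(1-s)g_t+sy$ has a fixed point $p_s\in B'$, and $p_s\to p$ as $s\downarrow0$. With $J=Dg_t(p)$, regularity gives
$$(p_s-p)/s\to u:=(I-J)^{-1}(y-p),\qquad u\in Q.$$
By (F1), there is a nonzero functional $\ell$, nonnegative on $Q$, with $\ell J=\lambda\ell$ and $\lambda>1$. Then $0<\ell(y-p)=(1-\lambda)\ell(u)\le0$, a contradiction. //

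Step 4: $\mathcal D$ contains every real multiple of $I$.

Let $\mathcal A$ be the span of $\mathcal D$, an irreducible algebra, and let
$$\mathcal R=\{X:sX\in\overline{\mathcal D}\text{ for all }s\ge0\}.$$
This closed convex cone is nonzero because $\mathcal D$ is convex and unbounded. It is preserved by left and right multiplication by $\overline{\mathcal D}$. Hence $\mathcal R-\mathcal R$ and $\mathcal R\cap(-\mathcal R)$ are two-sided ideals. By (F2), either $\mathcal R=\mathcal A$ or $\mathcal R$ is a proper cone in $\mathcal A$.

Suppose that it is proper. For $X\in\mathcal R$, apply (F1) to left multiplication by $X$. This gives a nonzero $E\in\mathcal R$ and a real $\lambda$ with $XE=\lambda E$. So every element of $\mathcal R$ has a real eigenvalue, and by (F2), $\mathcal A$ consists of all real matrices. We may therefore choose $X\in\mathcal R$ with distinct eigenvalues. Then $E$ has rank one, say $Ey=\ell(y)u$.

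For $Y\in\mathcal D$ we have $EYE=\ell(Yu)E\in\mathcal R$, so $\ell(Yu)\ge0$. The closed convex cone $Q$ generated by $\mathcal Du$ is thus invariant, nonzero and contained in a half-space. The subspaces $Q-Q$ and $Q\cap(-Q)$ are invariant, so $Q$ is proper by irreducibility. This contradicts Step 3.

Hence $\mathcal R=\mathcal A$. The convex set $\mathcal D$ is dense in the finite-dimensional space $\mathcal A$, so it equals $\mathcal A$. //

Step 5: There is $R>0$ with the following property. For every $\delta\in(0,R)$ and every sufficiently small $U$, some $\zeta\in C_U$ satisfies $\|\zeta-z\|\le\delta$ and
$$\zeta+e\in C_U\quad\text{whenever }e\in V:=\mathrm{span}(C_U-C_U),\ \|e\|\le R/4.\tag{5}$$

Take operations $P_\pm$ that fix $z$ and have derivatives $\pm16I$ there. Put $P(x,y)=(P_+(x)+P_-(y))/2$. Choose $R$ so that the closed ball of radius $2R$ about $z$ is interior to $B$, and the two partial derivatives of $P$ are within $1/8$ of $8I$ and $-8I$ for arguments in that ball.

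Replace each constant in $P$ by a sufficiently close $c_l$, and replace $g$ by $g_\omega$. For $\omega$ in a small $U$, the ball lies in $B_\omega$, the resulting map $P_\omega$ has partial derivatives within $1/4$ of $8I$ and $-8I$ there, and $|P_\omega(z,z)-z|\le\delta/2$. Thus $x\mapsto P_\omega(x,x)$ is a $1/2$-contraction of the $\delta$-ball about $z$. Iterating it from some $c_l$ in that ball gives $\zeta\in C_U$ with $P_\omega(\zeta,\zeta)=\zeta$ for all $\omega\in U$.

The maps $x\mapsto P_\omega(x,\zeta)$ and $x\mapsto P_\omega(\zeta,x)$ preserve $C_U$. They show that $C_U-\zeta$ satisfies the hypothesis of Lemma 1, which gives (5). //

Step 6: The lemma holds in the remaining case.

Take fixed points $p_t$ of $g_t$ converging, along a sequence $t\downarrow0$, to a fixed point $p$ of $g$. Put $J=Dg(p)$. By the Cayley-Hamilton theorem, $(I-J)^{-1}=\sum_{k<r}\alpha_kJ^k$ for some real $\alpha_k$. Suppressing $\omega$, write
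$$H_t=(1-t)g_\omega+t\zeta(\omega),\qquad N_t(x)=x+\sum_{k<r}\alpha_k\big(H_t^{k+1}(x)-H_t^k(x)\big).$$
At $(\omega,t,x)=(\omega_0,0,p)$ the derivative of $N_t$ is zero. Near this point, $N_t(x)-x$ equals $H_t(x)-x$ multiplied by a matrix close to $(I-J)^{-1}$. Hence there are $\rho,M>0$ such that, for small $t$ and $\omega$ near $\omega_0$, the map $N_t$ is $1/2$-Lipschitz on the part of $B_\omega$ within $\rho$ of $p$, and there
$$M^{-1}|H_t(x)-x|\le|N_t(x)-x|\le M|H_t(x)-x|.\tag{6}$$
These choices are uniform over $\zeta(\omega)\in B_\omega$. Put $b=R/(8M+4)$.

Suppose that $t>0$ is small and that $x\in C_U$ satisfies
$$\|H_t(x)-x\|\le bt,\qquad\|x-p\|+2Mbt\le\rho.\tag{7}$$
We claim that all iterates $N_t^n(x)$ belong to $C_U$. If the first $n$ do, then by (6) and contraction the next one is within $2Mbt$ of $x$. It is therefore within $tR/4$ of $H_t(x)$, and the difference lies in $V$. So it equals $(1-t)g_\omega(x)+t(\zeta+e)$ with $e$ as in (5), and belongs to $C_U$. The iterates converge uniformly, and by (6) their limit is a fixed point of $H_t$. It lies in $C_U$, within $2Mbt$ of $x$.

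Let $\Delta$ bound the diameters of the bodies near $\omega_0$, and put $\lambda=\Delta/(\Delta+b)$. Choose a small $t_0$ in our sequence with
$$|p_{t_0}-p|+2Mbt_0/(1-\lambda)<\rho/2.$$
Then choose $\delta$, $l$ and $U$ so that Step 5 applies, $\|c_l-p_{t_0}\|\le\rho/2$, and $\|H_{t_0}(c_l)-c_l\|\le bt_0$. Put $t_n=\lambda^nt_0$. A fixed point of $H_{t_n}$ is moved by $H_{t_{n+1}}$ by at most $(t_n-t_{n+1})\Delta=bt_{n+1}$.

We can therefore apply the preceding paragraph successively at $t_0,t_1,\dots$, starting from $c_l$. The total displacement is at most $2Mbt_0/(1-\lambda)$, so (7) holds each time and the resulting functions converge in $C_U$. Their limit is fixed by $g_\omega$ for every $\omega\in U$. // ■

For $n\ge2$ and $L>0$, let $\Omega(n,L)$ consist of all $\omega=(K,f,c_1,\dots,c_n)$ such that:

- $K\subset\mathbb R^r$, $r\le n$, is a body contained in the ball of radius $L$ about $0$;
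- $f:K\to K$ is $C^1$, $\|Df\|\le L$, and $Df$ is $L$-Lipschitz;
- the $c_l$ lie in $K$, and their convex hull contains a ball of radius $1/L$.

With the topology used for systems, this space is compact by the Arzelà-Ascoli argument. For a formula $\tau$ with value $v$ at $\omega$, the *error* $e_\tau(\omega)=|f(v)-v|$ is continuous in $\omega$.

**Lemma 3** *For every $n,L$ and $\epsilon>0$, there is a finite list of formulas in $n$ variables whose average error is below $\epsilon$ everywhere on $\Omega(n,L)$.*

Proof: By (F3), it suffices to fix a Borel probability $\mu$ and find $\tau$ with $\int e_\tau\,d\mu<\epsilon$.

Step 1: Reduction to regular fixed points.

Fix $\eta\in(0,1)$ with $2L\eta<\epsilon/2$. For a probability vector $\lambda$, consider $\tilde f=(1-\eta)f+\eta\sum_l\lambda_lc_l$. It has an irregular fixed point only if $\eta\sum_l\lambda_lc_l$ is a critical value of $\mathrm{id}-(1-\eta)f$. These values form a null set, by Sard's theorem on the interior of $K$ and because a Lipschitz image of $\partial K$ is null. Since the $c_l$ affinely span $\mathbb R^r$, almost every $\lambda$ avoids them.

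The set of pairs $(\omega,\lambda)$ with an irregular fixed point is closed. By Fubini's theorem, we can fix $\lambda$ so that all fixed points of $\tilde f_\omega$ are regular for $\mu$-almost every $\omega$. A formula in $\tilde f$ is a formula in $f$, and $|\tilde f-f|<\epsilon/2$. //

Regard the values of formulas in $\tilde f$ as elements of $L^2(\mu;\mathbb R^n)$. Their closure $C_0$ is bounded, convex and invariant under the Lipschitz map $(Fx)(\omega)=\tilde f_\omega(x(\omega))$. It remains to find a fixed point of $F$ in $C_0$, since a formula close to it has the required error.

By weak compactness and Zorn's lemma, $C_0$ has a minimal nonempty closed convex $F$-invariant subset $C$. Choose a dense sequence $x_l$ in $C$, represented by functions with $x_l(\omega)\in K_\omega$, that is closed pointwise under $F$ and rational convex combinations. Let $K'_\omega$ be the closure of $\{x_l(\omega)\}_l$. It is compact, convex and $\tilde f_\omega$-invariant, and every element of $C$ takes values in it almost everywhere.

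If $K'_\omega$ is almost surely a point, then $Fx_1=x_1$ and we are done. Suppose instead that, on a set $\Omega_1$ of positive measure, it is not a point and all fixed points are regular.

Step 2: Each $\omega\in\Omega_1$ has a quotient to which Lemma 2 applies.

Let $Y$ be the span of $K'_\omega-K'_\omega$. The matrices $D\tilde f_\omega(x)$, $x\in K'_\omega$, preserve $Y$. Take a maximal subspace $Y_0\neq Y$ of $Y$ that they all preserve. Let $\pi_\omega$ be an affine map from the affine hull of $K'_\omega$ onto a Euclidean space, whose linear part has kernel $Y_0$.

Integrating along segments shows that $x-y\in Y_0$ implies $\tilde f_\omega(x)-\tilde f_\omega(y)\in Y_0$ for $x,y\in K'_\omega$. So $\tilde f_\omega$ induces a self-map $g_\omega$ of the body $B_\omega=\pi_\omega K'_\omega$. At relative interior points $x$, the derivative of $g_\omega$ at $\pi_\omega x$ is the matrix induced on $Y/Y_0$, which therefore depends only on $\pi_\omega x$. The same holds at the other points, by moving them toward a common relative interior point. By compactness this matrix is continuous on $B_\omega$, so $g_\omega$ is $C^1$.

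Its derivatives are irreducible by the maximality of $Y_0$. Above each fixed point of $g_\omega$ lies a fixed point of $\tilde f_\omega$, by Brouwer's theorem in the fiber. Hence the fixed points of $g_\omega$ are regular. Finally, the points $\pi_\omega x_l(\omega)$ are dense in $B_\omega$. //

Step 3: Contradiction with minimality.

The quotient systems lie in a separable metric space. Countably many of the neighborhoods given by Lemma 2 therefore cover them. For one such neighborhood, the set $E$ of those $\omega\in\Omega_1$ whose quotient belongs to it is not contained in a null set. We do not need $E$ or $\omega\mapsto\pi_\omega$ to be measurable.

By Lemma 2 and (1), there are $y_k\in C$ such that, for each $\omega\in E$, $\pi_\omega y_k(\omega)$ converges to a fixed point $p(\omega)$ of $g_\omega$. Put
$$C'=\{x\in C:\pi_\omega x(\omega)=p(\omega)\text{ for all }\omega\in E\text{ outside a null set}\}.$$
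This set is convex and $F$-invariant. It is closed, because $L^2$ convergence gives almost everywhere convergence along a subsequence. It is nonempty, because by Mazur's lemma some convex combinations of tails of $(y_k)$ converge in $L^2$ and almost everywhere.

By minimality, $C'=C$. Then for some $\omega\in E$ we have $\pi_\omega x_l(\omega)=p(\omega)$ for all $l$. This is impossible, as these points are dense in a body. // ■

For a Borel self-map $f$ of a compact convex set $A$, define
$$\mathrm{Fix}^*(f)=\big\{x\in A:\ x\in\overline{\mathrm{conv}}\{f(y):y\in A,\ |y-x|<\delta\}\text{ for every }\delta>0\big\}.$$
For continuous $f$, this is the fixed point set. For a best response map it is contained in $NE(G)$, since the best response correspondence is upper hemicontinuous with compact convex values.

**Lemma 4** *There are lists $\tau_{j1},\dots,\tau_{jm_j}$, $j\ge2$, of one-variable formulas, in which only the coefficients are random, with the following property. For every compact convex subset $A$ of a Euclidean space, every Borel $f:A\to A$ and every $a\in A$, almost surely*
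$$\frac1{m_j}\sum_k\mathrm{dist}\big(\tau_{jk}(f;a),\mathrm{Fix}^*(f)\big)\to0.$$

Proof:

Step 1: Generating an invariant set.

Fix integers $1\le l(j)<j$, $j\ge2$, taking every positive value infinitely often. Put $c_1=a$ and $c_j=f(\sum_{s\le l(j)}\lambda_sc_s)$, using an independent uniform probability vector $\lambda$ for each $j$. Let $K$ be the closed convex hull of all $c_j$. If $K$ is a point, then $f(a)=a$ and there is nothing to prove. Otherwise identify its affine hull isometrically with $\mathbb R^r$, with origin $a$.

Almost surely, $f(y)\in K$ for Lebesgue-almost every $y\in K$. Indeed, given $c_1,\dots,c_l$, the $c_j$ with $l(j)=l$ are independent draws from one distribution, so almost surely $K$ contains its support. For large $l$, the law of $\sum_{s\le l}\lambda_sc_s$ is equivalent to $r$-dimensional Lebesgue measure on $\mathrm{conv}\{c_1,\dots,c_l\}$. These polytopes cover the interior of $K$. We condition on such a sequence $(c_j)$ from now on. //

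Step 2: Smoothing.

For each $j$, fix a smooth density $\phi_j$ with compact support in the open simplex of probability vectors of length $j$. Define
$$f_j(x)=\int f\Big(\big(1-\tfrac1j\big)x+\tfrac1j\sum_{s\le j}\lambda_sc_s\Big)\phi_j(\lambda)\,d\lambda.\tag{8}$$
Choose $j_0$ so that $c_1,\dots,c_{j_0}$ affinely span $\mathbb R^r$. For $j\ge j_0$ the argument of $f$ has a density, so $f_j$ maps $K$ into $K$.

Take a linear map $T:\mathbb R^r\to\mathbb R^{j_0}$ with $\sum_s(Tu)_s=0$ and $\sum_s(Tu)_sc_s=u$, and pad its values with zeros. For small $u$, replacing $x$ by $x+u$ in (8) amounts to replacing $\phi_j(\lambda)$ by $\phi_j(\lambda-(j-1)Tu)$. Thus $f_j$ is smooth, and
$$\|D^kf_j\|\le\mathrm{diam}(A)\,(j\|T\|)^k\,\|D^k\phi_j\|_1,\qquad k=1,2.$$
Set $L_j=j^3(1+\|D\phi_j\|_1+\|D^2\phi_j\|_1)$, which depends only on $j$. For all large $j$, $(K,f_j,c_1,\dots,c_j)\in\Omega(j,L_j)$.

Take the list given by Lemma 3 for $(j,L_j,1/j)$ and evaluate it at this member. Its average error tends to zero. Moreover, if $f_j(x_j)-x_j\to0$ along a subsequence, then (8) shows that every limit point of that subsequence of $(x_j)$ lies in $\mathrm{Fix}^*(f)$. By compactness and Markov's inequality, the average distance of the listed values from $\mathrm{Fix}^*(f)$ tends to zero. //

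Step 3: Replacing integrals by averages.

In the $j$-th list, replace each application of $f_j$ by the average of $n_j$ values of the integrand in (8), using fresh independent draws from $\phi_j$. Substitute for each $c_s$ its defining formula. This gives the one-variable formulas $\tau_{jk}$.

For large $j$, all intermediate values lie in $K$ almost surely. Given its argument, each sample average differs from the value of $f_j$ by at most $2L_j/\sqrt{n_j}$ in expectation. Since $f_j$ is $L_j$-Lipschitz, the expected sum of the changes in the listed values is at most $M_j/\sqrt{n_j}$, where $M_j$ depends only on $L_j$ and the list. Choose $n_j$ to make this at most $2^{-j}$. The changes then tend to zero almost surely. // ■

**Proof of Proposition 1:** By translation, we may assume that $a=0$. The pairs $(A,f)$ in the statement with $0\in A$ form a compact space under the Hausdorff distance between graphs. The error of a formula is bounded, and is jointly continuous in $(A,f)$ and the coefficients.

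Fix a Borel probability $\mu$ on this space. For each $(A,f)$, the average error of the $j$-th list of Lemma 4 tends to zero almost surely. By bounded convergence and Fubini's theorem, some realization of some $\tau_{jk}$ has $\mu$-expected error below $\epsilon^2$. By (F3), a finite list has average error below $\epsilon^2$ everywhere. Markov's inequality completes the proof. ■

**Proof of Proposition 3:** A formula can be evaluated within the process (3) by spending one period on each application of $f$, innermost first. Every argument, and the final value, is a convex combination of earlier actions. Its coefficients depend only on the formula.

Given lists indexed by $j\ge2$, divide time into stages. Stage $j$ first evaluates the $m_j$ formulas of the $j$-th list, which takes a fixed number $q_j$ of periods. It then cycles through their values as forecasts, for a whole number of cycles of total length
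$$\ell_j\ge j\,(q_{j+1}+m_{j+1}).$$
Up to a period $T$ in stage $j+1$, the number of periods outside completed cycles is at most $q_2+\sum_{i\le j}\ell_i/i$. This is $o(T)$, because $T\ge\sum_{i\le j}\ell_i$. Hence the forecasts converge in density to $\mathrm{Fix}^*(f)$ whenever the average distance of the $j$-th list from that set tends to zero.

For (a), use the lists of Lemma 4, evaluated at $a(0)$.

For (b), use the lists of Proposition 1 with $d=L=j$, $\epsilon=1/j$ and $\psi(s)=js^{1/j}$. Evaluate each at the last profile played before its stage begins. A given Hölder continuous map satisfies these bounds for all large $j$. The average errors therefore tend to zero, and by compactness so do the average distances from the fixed point set. Each period receives positive weight in at most two stages.

Since $\mathrm{Fix}^*(f)$ is contained in $NE(G)$ for a best response map, and is the fixed point set for a continuous map, all the claims follow. ■
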